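\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{oss}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Short Proofs of Convergence and Implicit Regularization\\ of Feedback Alignment for Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the convergence guarantees of Girotti, Mitliagkas and Gidel for Feedback Alignment (FA) in deep linear networks. The proofs follow the residual and its running total. In continuous time, one argument without cases gives convergence from every initialization, and an exponential rate from almost every initialization, at every depth. For the forward Euler method, one identity and one induction replace a proof in four parts with five lemmas. We also correct a prefactor in the original guarantees for the midpoint method, and extend the Euler guarantee from two layers to any depth.
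\end{abstract}

\section{Introduction}

Backpropagation sends the error through the transposes of the forward weights, which a biological network has no evident way of doing. Feedback Alignment (FA), introduced by \citet{Lillicrap16}, sends it through fixed matrices. The resulting update is not the gradient of the loss, so its convergence needs a separate argument even for linear networks.

Consider the network $\hat y=W_L\cdots W_1x$ with the square loss, and put $\Sigma_{xx}=\E[xx^\top]\succ0$ and $\Sigma_{xy}=\E[yx^\top]$. With fixed feedback matrices $M_1,\dots,M_{L-1}$ and $M_L=I$, the training flow is
\begin{equation}\tag{FA}\label{FA}
\dot W_\ell=M_\ell\,(\Sigma_{xy}-W_L\cdots W_1\Sigma_{xx})\,(W_{\ell-1}\cdots W_1)^\top,\qquad \ell=1,\dots,L.
\end{equation}
\citet{GMG}, henceforth GMG, study the setting in which \eqref{FA} splits into scalar modes. Their main result is that each mode converges to its target, with rates. It consists of their Theorems 2, 3 and 5 for the flow and their Theorems 8, 9 and 10 for two discretizations. This is the result that we reprove.

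\paragraph{Related and previous work.}
\citet{Lillicrap16} proved convergence of the two-layer linear flow from zero, using a quadratic relation between the layers. \citet{Baldi18} proved convergence of the flow for scalar chains of any length, where such relations reduce the system to one polynomial differential equation. GMG use the same reduction and add rates and discrete time. They obtain the two-layer rates by integrating explicitly, once for each root pattern of a cubic. Their Euler proof uses a family of auxiliary fixed-point problems, an invariant planar region and estimates on a moving root. We know of no later simplification of these proofs. Other regimes are treated by \citet{Song21} (very wide two-layer networks) and \citet{Garg21} (low-rank factorization).

Our two devices are familiar. The time integral of the residual is a standard variable in the study of gradient flow \citep{Gunasekar17,Woodworth20}. Recursions for the residual are standard in discrete time, and \citet{Song21} use one for FA. Our reduction to one dimension is that of \citet{Baldi18} and GMG in another coordinate, which spares us the elimination of the layers. The substantial savings lie in the rates, the exceptional set and the Euler method.

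\paragraph{Our contributions.}
All proofs are elementary and use no result from the papers above.
\begin{itemize}
\item We prove the three continuous-time theorems of GMG together (Sections \ref{shallow} and \ref{deep}). No partial fractions, root formulas or root patterns occur. The rates that GMG prove for two layers come out at every depth.
\item We give an equally short proof of their backward learning theorem (Section \ref{reg}).
\item We prove their Euler theorem on its whole range of step sizes, by one induction (Section \ref{euler}).
\item We prove their midpoint theorems with the stated step sizes and linear rate (Section \ref{mid}). The prefactor has to be changed, because the printed one is false (Remark \ref{false}).
\end{itemize}
The complete proof of the main result occupies Appendices \ref{pf:flow}, \ref{pf:euler} and \ref{pf:mid}. Section \ref{ext} contains an extension on which nothing else depends.

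\section{Warm-up: Shallow networks}\label{shallow}

One mode of a two-layer network, with FA constant $d>0$ and signal $\lambda>0$, obeys
\begin{equation}\label{two}
\dot\theta_1=d\,\eps,\qquad \dot\theta_2=\theta_1\eps,\qquad \eps:=\lambda-\theta_1\theta_2 .
\end{equation}
We write $r=(2d\lambda)^{1/3}$ throughout. The next statement contains Theorems 2 and 3 of GMG.

\begin{thm}\label{thm:two}
For every initial value, \eqref{two} has a unique solution on $[0,\infty)$. It is bounded, and $\theta_1\theta_2\to\lambda$. The convergence is exponential for Lebesgue-almost every initial value. If $\theta_2(0)=\theta_1(0)^2/(2d)$, then $\theta_1\theta_2$ is monotone and $|\eps(t)|\le Ce^{-\frac32r^2t}$ for some $C>0$.
\end{thm}

This is the case $L=2$ of Theorem \ref{thm:flow}, and the idea is already visible. Both velocities in \eqref{two} carry the factor $\eps$. In terms of the accumulated residual $s(t)=\int_0^t\eps$, the solution starting from $(a_1,a_2)$ is therefore
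\[
\theta_1=a_1+d\cdot s,\qquad \theta_2=a_2+a_1s+\tfrac d2s^2 .
\]
The weights travel along a fixed polynomial curve, and their position on it obeys the scalar equation $\dot s=\lambda-\theta_1\theta_2$.

\section{Deep Networks}\label{deep}

We work in the diagonal setting of GMG. That is, we assume that there are orthogonal matrices $R_0,\dots,R_L$ for which the possibly rectangular matrices
\[
R_0^\top\Sigma_{xx}R_0,\qquad R_L^\top\Sigma_{xy}R_0,\qquad R_\ell^\top M_\ell R_L,\qquad R_\ell^\top W_\ell(0)R_{\ell-1}
\]
are all diagonal. The weights then stay diagonal in these bases. Fix an index $i$ not exceeding the smallest width, and absorb $(R_0^\top\Sigma_{xx}R_0)_{ii}$ into the unit of time. The $i$-th diagonal entries of the weights satisfy
\begin{equation}\label{flow}
\dot\theta_\ell=d_\ell\,\theta_1\cdots\theta_{\ell-1}\,\eps\quad(1\le\ell\le L),\qquad \eps:=\lambda-\theta_1\cdots\theta_L .
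\end{equation}
As in GMG, we take $L\ge2$, $\lambda>0$, $d_\ell>0$ and $d_L=1$. Empty products equal $1$.

Define $c_\ell>0$ recursively by $2^{\ell-1}c_\ell=d_\ell c_1\cdots c_{\ell-1}$. The monomials $m_\ell(s)=c_\ell s^{2^{\ell-1}}$ then satisfy
\begin{equation}\label{mono}
m_\ell'=d_\ell\,m_1\cdots m_{\ell-1},\qquad 2d_\ell\,m_{\ell+1}=d_{\ell+1}\,m_\ell^2 .
\end{equation}
Their product is $P_0(s)=As^\gamma$, where $A=c_1\cdots c_L$ and $\gamma=2^L-1$. Let $\rho$ be the point where it equals $\lambda$, and $\kappa$ its slope there:
\[
\rho=(\lambda/A)^{1/\gamma},\qquad \kappa=P_0'(\rho)=\gamma\lambda/\rho .
\]
For $L=2$ we have $\rho=r/d$ and $\kappa=\frac32r^2$.

\begin{thm}\label{thm:flow}
Consider \eqref{flow} with $\theta(0)=a\in\R^L$.
\begin{enumerate}
\item[(i)] For every $a$ there is a unique solution on $[0,\infty)$. It has a finite limit, and $\theta_1\cdots\theta_L\to\lambda$.
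\item[(ii)] The convergence is exponential for all $a$ outside the zero set of a nonzero polynomial, and hence for almost every $a$.
\item[(iii)] Let $\theta_0\in\R$ and $a_\ell=c_\ell(\theta_0/d_1)^{2^{\ell-1}}$, so that $a_1=\theta_0$. Then $\theta_1\cdots\theta_L$ is monotone, and $|\eps(t)|\le Ce^{-\kappa t}$ for some $C>0$.
\end{enumerate}
\end{thm}

The initialization in (iii) is that of Theorem 5 of GMG, which asserts uniqueness and convergence for it. The proof is in Appendix \ref{pf:flow}.

\section{Implicit regularization phenomena}\label{reg}

Along \eqref{two} the quantity $K=\theta_2-\theta_1^2/(2d)$ is constant, so
\[
\dot\theta_1=f(\theta_1),\qquad f(x)=d\lambda-dKx-\tfrac12x^3 .
\]
The following is Theorem 7 of GMG. As in their proof, different modes are compared at the same $d$ and $K$.

\begin{thm}\label{thm:reg}
Suppose that $f$ has real roots $r_1<r_2<r_3$, and put $T=2/((r_3-r_2)(r_2-r_1))$. Let $\theta_1(0)=r_2+e^{-\delta}$. As $\delta\to\infty$, the value $\theta_1(\delta t)$ tends to $r_2$ if $t<T$, to some $\alpha\in(r_2,r_3)$ if $t=T$, and to $r_3$ if $t>T$. For fixed $d$ and $K$, the time $T$ is strictly increasing in $\lambda$.
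\end{thm}

Thus weak modes move first. The proof is in Appendix \ref{pf:reg}. The opposite order, which GMG find for $K=0$ and $\theta_1(0)=\theta_0<0$, is immediate: the product vanishes at time $\int_{\theta_0}^0 2(2d\lambda-u^3)^{-1}\,\mathrm du$, and the integrand decreases with $\lambda$.

\section{Discrete dynamics}\label{discrete}

In this section $t$ is an integer, $\eta>0$ is the step size, and all weights start at zero. The residual after $t$ steps is $\eps_t$, and $\Delta z_t$ means $z_{t+1}-z_t$.

\subsection{Forward Euler discretization}\label{euler}

Writing $(x,y)$ for $(\theta_1,\theta_2)$, the Euler method for \eqref{two} is
\begin{equation}\label{eul}
\Delta x_t=\eta d\,\eps_t,\qquad \Delta y_t=\eta x_t\eps_t,\qquad \eps_t=\lambda-x_ty_t .
\end{equation}
Let $S^*$ be the positive solution of $x^2(x-1)=2d\lambda$. Note that $S^*>\max\{1,r\}$.

\begin{thm}\label{thm:euler}
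Suppose that $b:=\eta d\lambda\le1$ and $\eta<\frac{2}{3(S^*+1)^2}$. Then
\[
0<\eps_t\le\lambda e^{3/q}q^t\quad\text{for all }t\ge0,\qquad\text{where } q=1-\frac{3b}{r+b}\in(0,1).
\]
\end{thm}

This contains Theorem 8 of GMG in the precise form of their Appendix D.2. They impose our second condition, together with $\eta<2/\max(2d\lambda-x^3+xS)$, where $(x,S)$ ranges over a region containing the origin. The latter implies $b<1$. The proof is in Appendix \ref{pf:euler}.

\subsection{Modified forward discretization}\label{mid}

The midpoint method of GMG is
\begin{equation}\label{midp}
\Delta\theta_\ell^{(t)}=\eta d_\ell\,\bar\theta_1^{(t)}\cdots\bar\theta_{\ell-1}^{(t)}\,\eps_t,\qquad \bar\theta_j^{(t)}=\tfrac12\big(\theta_j^{(t)}+\theta_j^{(t+1)}\big).
\end{equation}

\begin{thm}\label{thm:mid}
Let $L\ge2$, $\eta<1/\kappa$ and $q=1-\eta\kappa$. For all $t\ge0$, the iterates of \eqref{midp} satisfy
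\[
0<\eps_t\le\lambda e^{\gamma/q}q^t\qquad\text{and}\qquad \eps_t\le\gamma\lambda\,(1-\eta\kappa/\gamma)^t .
\]
\end{thm}

The proof is in Appendix \ref{pf:mid}. The constant $\mathfrak K$ constructed by GMG is $A/d_1^\gamma$, so $\kappa=d_1\gamma(\mathfrak K\lambda^{\gamma-1})^{1/\gamma}$. The step sizes and the ratio $q$ are therefore exactly those of their Theorems 9 and 10. For $L=2$, our second bound is the version of their Theorem 9 stated in their Appendix D.1.

\begin{oss}\label{false}
The main text of GMG claims $|\eps_t|\le Cq^t$ with $C$ depending only on $\lambda$, and with $C=3\lambda$ when $L=2$. This cannot hold. One step gives $\eps_1=\lambda(1-(\eta\kappa/\gamma)^\gamma)\ge\frac{26}{27}\lambda$, whereas $q\to0$ as $\eta\uparrow1/\kappa$. For example, $L=2$, $d=1$ and $\lambda=\eta=\frac12$ give $\eps_1=\frac{63}{128}>\frac38=3\lambda q$. The prefactor must therefore depend on $q$.
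\end{oss}

\subsection{Forward Euler at any depth}\label{ext}

GMG analyze the Euler method for two layers only. The same ideas apply to
\begin{equation}\label{eulL}
\Delta\theta_\ell^{(t)}=h_t\,d_\ell\,\theta_1^{(t)}\cdots\theta_{\ell-1}^{(t)}\qquad(1\le\ell\le L),
\end{equation}
which is the Euler method for \eqref{flow} when $h_t=\eta\eps_t$.

\begin{thm}\label{thm:ext}
Put $\sigma=\rho+(L-1)\eta\lambda$ and suppose that $\eta P_0'(\sigma)<1$, as is the case for all small $\eta$. Then the Euler iterates satisfy $0<\eps_t\le\lambda e^{\gamma/q}q^t$ for all $t\ge0$, where $q=1-\eta\gamma\lambda/\sigma\in(0,1)$.
\end{thm}

The proof is in Appendix \ref{pf:ext}.

\section{Final discussions and insights}

In FA, a layer feels the layers above it only through the residual. Once the residual is factored out, the system is triangular and its solutions are polynomials. The product of the layers has odd degree, which forces convergence, and its slope at the target is the rate. In discrete time the first weight is still a multiple of the accumulated residual. A bound on that weight makes the residuals summable, and this controls the prefactor.

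Like the theorems of GMG, these arguments require the modes to decouple. They say nothing about general feedback matrices, for which the residual is no longer a scalar.

\appendix

\section{Convergence of FA for $L$-layer networks}\label{pf:flow}

\begin{proof}[Proof of Theorems \ref{thm:two} and \ref{thm:flow}]
(i) Define polynomials in $s$ recursively by
\[
\Theta_\ell(s)=a_\ell+d_\ell\int_0^s\Theta_1\cdots\Theta_{\ell-1},\qquad\text{and put}\quad P_a=\Theta_1\cdots\Theta_L .
\]
By induction and \eqref{mono}, the leading term of $\Theta_\ell$ is $m_\ell$. So the leading term of $P_a$ is $As^\gamma$, with $A>0$ and $\gamma$ odd. Thus $\lambda-P_a$ is positive near $-\infty$ and negative near $+\infty$, and the solution of
\[
\dot s=\lambda-P_a(s),\qquad s(0)=0,
\]
stays bounded. Like any bounded solution of a scalar autonomous equation, it exists for all $t\ge0$ and tends monotonically to a zero $s_*$ of the right-hand side. By the chain rule, $\theta_\ell(t)=\Theta_\ell(s(t))$ solves \eqref{flow}. It is the only solution, since the vector field is locally Lipschitz.

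(ii) Suppose first that $\mu:=P_a'(s_*)\ne0$. We have $\dot\eps=-P_a'(s)\eps$. So either $\eps\equiv0$, or
\[
\log\frac{\eps(t)}{\eps(0)}+\mu t=\int_0^{s(t)}\frac{\mu-P_a'(u)}{\lambda-P_a(u)}\,\mathrm du .
\]
The integrand is bounded between $0$ and $s_*$: the only zero of the denominator there is the simple zero $s_*$, at which the numerator also vanishes. Hence $|\eps(t)|=e^{-\mu t+O(1)}$, and $\mu>0$ because $\eps\to0$.

The convergence is therefore exponential whenever the discriminant of $P_a-\lambda$ is nonzero. This discriminant is a polynomial in $a$. It is nonzero at $a=0$, since $As^\gamma-\lambda$ has distinct complex roots.

(iii) Here $\Theta_\ell(s)=m_\ell(s+\theta_0/d_1)$ by \eqref{mono}. So $P_a(s)=A(s+\theta_0/d_1)^\gamma$ is increasing, $P_a(s(t))$ is monotone, and $\mu=P_0'(\rho)=\kappa$.
\end{proof}

\begin{oss}
The proof applies unchanged to $\lambda<0$, and part (i) applies to $\lambda=0$. If $\lambda=0$ and $L=2$, then $P_a=\Theta_1(\Theta_1^2+2dK)/(2d)$ has simple roots unless $K=0$, so (ii) persists. If also $K=0$, then $\dot\theta_1=-\theta_1^3/2$ and the product is $O(t^{-3/2})$, as GMG observe.
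\end{oss}

\section{Implicit regularization phenomena}\label{pf:reg}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
We have $f>0$ on $(r_2,r_3)$ and $f'(r_2)=1/T$. On this interval put
\[
F(x)=T\log(x-r_2)+\int_{r_2}^x\Big(\frac1{f(u)}-\frac T{u-r_2}\Big)\mathrm du ,
\]
where the integrand is bounded near $r_2$. Since $F'=1/f$ and $f(r_3)=0$, the function $F$ is an increasing bijection from $(r_2,r_3)$ onto $\R$. For large $\delta$,
\[
F(\theta_1(\delta t))=F(r_2+e^{-\delta})+\delta t=\delta(t-T)+o(1).
\]
Applying $F^{-1}$ gives the three limits, with $\alpha=F^{-1}(0)$.

The roots have sum $0$ and product $2d\lambda>0$, so $r_2<0$. The values of $\lambda>0$ giving three real roots form an interval. On it, differentiating $f(r_2)=0$ gives $\partial_\lambda r_2=-d\cdot T<0$. Hence $1/T=-dK-\frac32r_2^2$ is strictly decreasing in $\lambda$.
\end{proof}

\section{Convergence of the discrete algorithms}

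Each proof ends with the same estimate. If $q>0$ and $u_t,\eps_t\ge0$, then $q+u_t\le qe^{u_t/q}$, and so
\begin{equation}\label{prod}
\eps_{t+1}\le(q+u_t)\eps_t\ \text{ for all }t\quad\text{and}\quad\sum_tu_t\le\gamma
\qquad\Longrightarrow\qquad \eps_t\le\eps_0\,e^{\gamma/q}q^t .
\end{equation}

\subsection{The forward Euler method for two layers}\label{pf:euler}

\begin{proof}[Proof of Theorem \ref{thm:euler}]
Since $\Delta(x_ty_t)=x_{t+1}\Delta y_t+y_t\Delta x_t$, the recursion \eqref{eul} gives
\begin{equation}\label{res}
\eps_{t+1}=(1-\eta g_t)\,\eps_t,\qquad g_t:=x_tx_{t+1}+d\,y_t .
\end{equation}
We show by induction that $0<\eps_t\le\lambda$, starting from $\eps_0=\lambda$. If this holds up to time $t$, then $0<\Delta x_j\le b$ for $j\le t$, and $x_t,y_t\ge0$. Moreover
\[
2d\,y_t=\sum_{j<t}2x_j\Delta x_j=x_t^2-\sum_{j<t}(\Delta x_j)^2\ \in\ [\,x_t^2-bx_t,\ x_t^2\,].
\]
Hence $x_t^2(x_t-b)\le2d\,x_ty_t<2d\lambda$. This forces $x_t<r+b$ and, as $b\le1$, also $x_t<S^*$. Thus
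\[
0\le g_t\le S^*(S^*+1)+\tfrac12(S^*)^2<1/\eta ,
\]
and \eqref{res} gives $0<\eps_{t+1}\le\eps_t$. This completes the induction.

For the rate, note that $q>0$ because $3b/r=\frac32\eta r^2<1$. The bounds $2d\,y_t\le x_t^2$ and $x_t<r+b$ give
\[
\eta g_t\ \ge\ 3\eta d\,y_t\ \ge\ \frac{3\eta d\,(\lambda-\eps_t)}{r+b}\ =\ \frac{3b-3\Delta x_t}{r+b}.
\]
Now apply \eqref{prod} with $\gamma=3$ and $u_t=3\Delta x_t/(r+b)$.
\end{proof}

The identity for $2d\,y_t$ and the bound $S^*$ also appear in GMG. Reading the rate from \eqref{res} removes the need for their fixed-point problems and their moving root.

\begin{oss}
The proof also gives $g_t\le\frac32(r+b)^2$, so $\eps_t\ge\lambda(1-\frac32\eta(r+b)^2)^t$. Hence our ratio $q=1-\frac32\eta r^2+O(\eta^2)$ is optimal to first order in $\eta$. The precise statement in GMG asks only for some $q<1$. The ratio $1-\eta M+O(\eta^2)$ suggested at the end of their proof has $M\ge r^2+\frac12(S^*)^2>\frac32r^2$, so it is not attainable for small $\eta$.
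\end{oss}

\subsection{The midpoint method}\label{pf:mid}

\begin{proof}[Proof of Theorem \ref{thm:mid}]
Put $s_t=\eta\sum_{j<t}\eps_j$, so that $\theta_1^{(t)}=m_1(s_t)$. As GMG observe, the scheme telescopes:
\[
2d_\ell\,\Delta\theta_{\ell+1}=2d_{\ell+1}\,\bar\theta_\ell\,\Delta\theta_\ell=d_{\ell+1}\,\Delta(\theta_\ell^2).
\]
By \eqref{mono} it follows that $\theta_\ell^{(t)}=m_\ell(s_t)$ for all $\ell$. Therefore $s_{t+1}=\phi(s_t)$, where $\phi(s)=s+\eta(\lambda-P_0(s))$. On $[0,\rho]$ we have $\phi'\ge q>0$, with $\phi(0)>0$ and $\phi(\rho)=\rho$. So $0\le s_t<\rho$ and $\eps_t>0$ for all $t$. By convexity,
\[
\eps_t-\eps_{t+1}\ \ge\ P_0'(s_t)\,\Delta s_t\ \ge\ \frac{\gamma P_0(s_t)}{\rho}\,\eta\eps_t\ =\ \Big(\eta\kappa-\frac{\gamma\,\Delta s_t}{\rho}\Big)\eps_t .
\]
The first bound is now \eqref{prod} with $u_t=\gamma\Delta s_t/\rho$.

For the second bound put $w_t=1-s_t/\rho\in(0,1]$. Then $\eps_t=\lambda(1-(1-w_t)^\gamma)$ lies between $\lambda w_t$ and $\gamma\lambda w_t$. Hence $w_{t+1}=w_t-\eta\eps_t/\rho\le(1-\eta\kappa/\gamma)w_t$, and $\eps_t\le\gamma\lambda(1-\eta\kappa/\gamma)^t$.
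\end{proof}

\subsection{The forward Euler method at any depth}\label{pf:ext}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
Let $H=\eta\lambda$ and $p_t=\theta_1^{(t)}\cdots\theta_L^{(t)}$.

\emph{Comparison.} Run \eqref{eulL} from zero with arbitrary steps $h_t\in[0,H]$, and put $s_t=\sum_{j<t}h_j$. The weights are nonnegative and nondecreasing. With $m_\ell^+(s)=m_\ell(\max\{s,0\})$, we claim that
\[
m_\ell^+\big(s_t-(\ell-1)H\big)\le\theta_\ell^{(t)}\le m_\ell(s_t),\qquad \Delta\theta_\ell^{(t)}\le m_\ell(s_{t+1})-m_\ell(s_t).
\]
For $\ell=1$ these are equalities. For $\ell\ge2$ and $u\in[s_t,s_{t+1}]$, the claim for each $j<\ell$ gives
\[
m_j^+\big(u-(\ell-1)H\big)\le\theta_j^{(t)}\le m_j(u).
\]
Multiply over $j<\ell$, integrate over $u$ using \eqref{mono}, and sum over the steps. This proves the claim for $\ell$. The increment of a product is a polynomial with nonnegative coefficients in the factors and their increments. Hence
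\begin{equation}\label{cmp}
p_t\ge P_0\big(s_t-(L-1)H\big),\qquad \Delta p_t\le P_0(s_{t+1})-P_0(s_t).
\end{equation}
In particular, $p_t\le\lambda$ implies $s_t\le\sigma$.

\emph{No overshoot.} Now take $h_t=\eta\eps_t$, and suppose that $t$ is the first index with $p_{t+1}\ge\lambda$. Then $h_0,\dots,h_t\in(0,H]$. By continuity, we can shorten the last step to some $h\le h_t$ at which the product equals $\lambda$. Applied to this shortened run, \eqref{cmp} gives $s_t+h\le\sigma$ and
\[
\eps_t\le P_0(s_t+h)-P_0(s_t)\le hP_0'(\sigma)\le\eta P_0'(\sigma)\,\eps_t<\eps_t ,
\]
a contradiction. So $0<\eps_t\le\lambda$ and $s_t\le\sigma$ for all $t$.

\emph{Rate.} Summing $2d_\ell\Delta\theta_{\ell+1}=2d_{\ell+1}\theta_\ell\Delta\theta_\ell\le d_{\ell+1}\Delta(\theta_\ell^2)$ gives $2d_\ell\theta_{\ell+1}\le d_{\ell+1}\theta_\ell^2$ at all times. Starting from $\theta_1^{(t)}=d_1s_t$, induction on $\ell$ then yields
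\[
2^{\ell-1}\theta_\ell^{(t)}\le s_t\,d_\ell\,\theta_1^{(t)}\cdots\theta_{\ell-1}^{(t)} .
\]
Consequently
\[
\sigma\,\Delta p_t\ \ge\ \sum_{\ell=1}^L s_t\,\Delta\theta_\ell^{(t)}\prod_{j\ne\ell}\theta_j^{(t)}\ \ge\ \gamma h_tp_t\ =\ \gamma(\eta\lambda-h_t)\,\eps_t .
\]
This says that $\eps_{t+1}\le(q+\gamma h_t/\sigma)\eps_t$. Since $\eta\gamma\lambda/\sigma\le\eta P_0'(\sigma)<1$, we have $q>0$, and \eqref{prod} applies with $u_t=\gamma h_t/\sigma$.
\end{proof}

\end{document}
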